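\documentclass[aps,prl,reprint]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\eop}{\hfill$\square$}
\begin{document}

\title{Small changes of the sigmoid let Wilson-Cowan networks approximate\\ any two-layer phase model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Weakly coupled Wilson-Cowan oscillators reduce to a phase model with one coupling function per type of synapse. We prove that the two functions belonging to excitatory projections can uniformly approximate any two smooth periodic functions, up to positive factors and additive constants. This takes a choice of local parameters and an arbitrarily $C^1$-small change of any given sigmoid; for a $C^1$-generic sigmoid the parameters alone suffice. The oscillations we construct are small and slow. On bounded intervals of slow time, the multiplex Kuramoto model of Sadilek and Thurner is therefore a limit of Wilson-Cowan networks, but so is every other two-layer model with smooth coupling through phase differences. Three constraints, valid for all sigmoids, show that in general the additive constants cannot be dropped, the approximation cannot be $C^1$ on the whole circle, and the third coupling function cannot be prescribed as well.
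\end{abstract}

\maketitle

Large-scale brain rhythms are commonly modeled on two levels. Neural mass equations, such as those of Wilson and Cowan~\cite{wc}, keep the distinction between excitation and inhibition. Phase models of Kuramoto type~\cite{kura} keep one angle per region, and are simple enough for whole phase diagrams to be computed. For weak coupling, phase reduction leads from the first level to the second~\cite{hi}. It produces a periodic coupling function for each type of synapse, and any physiological reading of the phase model depends on these functions.

Sadilek and Thurner~\cite{st} carried out this reduction for a cortical network with delayed interactions between excitatory and inhibitory populations. They obtained three coupling functions and replaced each by a sine. The result is a two-layer multiplex Kuramoto model (MKM). In their simulations at strong coupling it synchronizes for small delay and is chaotic for large delay, and they associate these regimes with seizures and with the resting state. Sinusoidal coupling has been derived near a Hopf bifurcation, or for nearly circular cycles, where it generally carries phase lags of its own~\cite{sw,hi96,dvw}. Elsewhere the functions are usually computed case by case~\cite{pd,nc}. To our knowledge it has remained open how much the Wilson-Cowan form restricts them, and whether three unshifted sines can be approached at all with physiological signs of the synapses.

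In this work we show that two of the three functions are arbitrary in an approximate sense, and that the triple is not. The MKM is among the attainable limits. So is the MKM with its phase shift displaced by $\pi$, and so is any other two-layer model with smooth coupling functions. All proofs are given in the Supplemental Material.

We consider $N$ regions with excitatory and inhibitory activities $x_i$ and $y_i$,
\begin{align}\label{eq:wc}
\dot x_i&=-x_i+S\big(ax_i-by_i+\rho^{(x)}+\varepsilon U_i\big),\\
\dot y_i&=-y_i+S\big(cx_i-dy_i+\rho^{(y)}+\varepsilon W_i\big),\nonumber
\end{align}
coupled as in~\cite{st} through
\begin{align}\label{eq:inputs}
U_i&=I_i+\sum_{j\ne i}\big[\lambda_{EE}A_{ij}x_j(t)-\lambda_{EI}B_{ij}y_j(t-\tau)\big],\nonumber\\
W_i&=\sum_{j\ne i}\lambda_{IE}C_{ij}x_j(t-\tau).
\end{align}
The matrices $A,B,C$ are nonnegative, the gains $\lambda_k$ are positive, the $I_i$ are constant biases, and $\tau\ge0$ is the delay. We work in the following setting.

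{\em (i) Increasing response.} A \emph{sigmoid} is a $C^1$ function $S\colon\mathbb R\to(0,1)$ with bounded, positive derivative. Distances between sigmoids are measured by $\|S\|_{C^1}=\sup|S|+\sup|S'|$. A sigmoid is \emph{S-shaped} if it is smooth, with $S''>0$ to the left of some point and $S''<0$ to the right. The logistic function is an example.

{\em (ii) Attracting cycle.} An \emph{oscillator} consists of a sigmoid, real parameters with $b,c>0$, and an exponentially stable limit cycle of Eq.~(\ref{eq:wc}) at $\varepsilon=0$. We denote its period by $T$ and write it as $(x(\theta),y(\theta))$, with $\theta=2\pi t/T$.

{\em (iii) Small interactions.} The oscillator and the network are fixed first, and then $\varepsilon\to0$.

Let $(Q_1,Q_2)$ be the periodic solution of the adjoint variational equation with $Q_1\dot x+Q_2\dot y=2\pi/T$. The phase responses to input into the two populations are
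\begin{align*}
Z_1&=Q_1\,S'(ax-by+\rho^{(x)}),\\
Z_2&=Q_2\,S'(cx-dy+\rho^{(y)}).
\end{align*}
With $\avg{\cdot}$ the average over $\theta$, the coupling functions are
\begin{align}\label{eq:H}
H_{EE}(\chi)&=\avg{Z_1(\theta)\,x(\theta+\chi)},\nonumber\\
H_{EI}(\chi)&=-\avg{Z_1(\theta)\,y(\theta+\chi)},\\
H_{IE}(\chi)&=\avg{Z_2(\theta)\,x(\theta+\chi)}.\nonumber
\end{align}
The first and the third belong to projections that originate in excitatory populations. In the slow time $\varepsilon t$, and with $\delta=2\pi\tau/T$, the phase deviations obey to leading order~\cite{hi,st}
\begin{align}\label{eq:phase}
\frac{d\phi_i}{d(\varepsilon t)}=\omega_i&+\sum_{j\ne i}A_{ij}f_{EE}(\phi_j-\phi_i)\nonumber\\
&+\sum_{j\ne i}B_{ij}f_{EI}(\phi_j-\phi_i-\delta)\\
&+\sum_{j\ne i}C_{ij}f_{IE}(\phi_j-\phi_i-\delta),\nonumber
\end{align}
where $f_k=\lambda_kH_k$ and $\omega_i=I_i\avg{Z_1}$. The MKM is Eq.~(\ref{eq:phase}) with all $f_k=\sin$, its coupling constant being absorbed into the matrices.

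\emph{Realizable coupling functions.} A positive factor in $H_k$ can be compensated by the gain $\lambda_k$. If $\avg{Z_1}\ne0$, an additive constant can be compensated by the biases. We therefore say that an oscillator \emph{realizes} a triple $(f_{EE},f_{EI},f_{IE})$ of smooth $2\pi$-periodic functions \emph{with accuracy} $\beta$ if there are $\lambda_k>0$ and $e_k\in\mathbb R$ such that
\begin{align}
|\lambda_kH_k(\chi)-e_k-f_k(\chi)|&<\beta\quad\text{for all }\chi,\label{eq:c0}\\
|\lambda_kH_k'(\chi)-f_k'(\chi)|&<\beta\quad\text{for }\beta\le|\chi|\le\pi.\label{eq:c1}
\end{align}
We call a triple \emph{admissible} if it has one of the forms
\begin{equation}\label{eq:adm}
(f,\pm f,g),\qquad\big(\sin(\chi-\chi_1),\,\sin(\chi-\chi_2),\,g\big),
\end{equation}
with arbitrary smooth $f,g$ and arbitrary lags $\chi_1,\chi_2$.

\medskip\noindent\textbf{Theorem 1.} {\em Let an admissible triple, an accuracy $\beta>0$ and a sigmoid $S_0$ be given.

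(a) The triple is realized with accuracy $\beta$ by an oscillator with $a,b,c>0$, $d=0$, $\avg{Z_1}>0$ and $\|S-S_0\|_{C^1}<\beta$. The sigmoid $S$ equals $S_0$ outside two intervals of length at most $\beta$, and is smooth if $S_0$ is. The six local parameters depend only on $S_0$.

(b) If $S_0$ is S-shaped and the triple is $(f,-f,-f)$, then $S$ in (a) can be taken S-shaped.

(c) If the conditions relating $S$ and the parameters to $S_0$ are dropped from (a), then $S$ can be taken smooth and such that the cycle is the only periodic orbit of an uncoupled region.

(d) There is a residual (hence dense) set of sigmoids, each of which realizes every admissible triple with every accuracy, for suitable $a,b,c,d>0$ and $\rho^{(x)},\rho^{(y)}$.}\medskip

The construction starts from an equilibrium with nilpotent Jacobian, where small changes of $S$ control the local phase portrait. We use them to make the two nullclines almost coincide along a segment. The orbit creeps along this segment and then returns quickly to its start. While it creeps, $Z_1$ is inversely proportional to its speed, which we set through the gap between the nullclines. The ratio $Z_2/Z_1$ is set independently by their common slope. Finally we shape $x$ and $y$ into narrow pulses, so that the correlations in Eq.~(\ref{eq:H}) read out the prescribed responses.

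\emph{Network dynamics.} The approximation carries over to the delayed equations themselves.

\medskip\noindent\textbf{Corollary.} {\em Fix Eq.~(\ref{eq:phase}) with an admissible triple and any $N$, $A,B,C\ge0$, $\omega_i$ and $\delta\ge0$. Let $t_0,\beta>0$. There are an oscillator, gains and biases with the following property for $\tau=\delta T/2\pi$ and all small $\varepsilon$. If each region follows the uncoupled cycle for $t\le0$, with an arbitrary phase, then the phase deviations of Eqs.~(\ref{eq:wc}) and (\ref{eq:inputs}) stay within $\beta$ of the corresponding solution of Eq.~(\ref{eq:phase}) for $0\le\varepsilon t\le t_0$. The oscillator can be taken from Theorem~1(a) with smooth $S_0$, from (b) where it applies, or from (c).}\medskip

With $B=0$ this gives every two-layer model with smooth coupling functions $f$ and $g$. With all three matrices present, the triple $(\sin,\sin,\sin)$ gives the MKM. The triple $(\sin,-\sin,-\sin)$ gives the MKM with $\delta$ replaced by $\delta+\pi$, so that zero delay corresponds to the opposite edge of the phase diagram in~\cite{st}. Taking all $f_k(\chi)=\sin n\chi$ gives an MKM for the variables $n\phi_i$ with phase shift $n\delta$. All of these arise from the same local parameters, with sigmoids arbitrarily $C^1$-close to the logistic function. By Theorem~1(c), requiring a unique limit cycle, as in~\cite{st}, does not select among these models.

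\emph{Universal constraints.} Theorem~1 allows additive constants, omits a neighborhood of $\chi=0$ in Eq.~(\ref{eq:c1}), and ties $f_{EI}$ to $f_{EE}$. None of these restrictions can simply be removed. Write $\hat H(n)=\avg{H(\theta)e^{-in\theta}}$.

\medskip\noindent\textbf{Theorem 2.} {\em The following hold for all oscillators, whatever the sigmoid and the signs of $a$ and $d$.

(a) Each of the three coupling functions satisfies
\begin{equation}\label{eq:harm}
|\hat H(n)|\le n^3|\hat H(1)|+(n^2-1)|\hat H(0)|,\quad n\ge2.
\end{equation}

(b) $b\,H_{EI}'(0)=c\,H_{IE}'(0)$.

(c) Let $f_{EE}=\sin$. Let $\hat f_{EI}(n)\ne0$ for all $n\ge1$, and let the first harmonic of $f_{EI}$ be a positive multiple of $\sin(\chi-\chi_0)$ with $0<\chi_0<\pi$. Then there is $\beta>0$, depending only on $f_{EI}$, such that no oscillator satisfies Eq.~(\ref{eq:c0}) for both $k=EE$ and $k=EI$.}\medskip

By (a), $\sin2\chi$ cannot be approached with $e_k=0$. By (b), the admissible triple $(\sin,-\sin,\sin)$ cannot be approached in $C^1$ on the whole circle. By (c), the pair $(\sin\chi,-e^{\cos\chi})$ has positive distance from all normalized pairs $(H_{EE},H_{EI})$.

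Coupling functions have been designed before by other means. Kori \emph{et al.}~\cite{kori} use nonlinear feedback with several delays. Namura, Ishii and Nakao~\cite{nin} numerically fit a general polynomial vector field to a prescribed cycle and phase response. Here both the coupling and the form of the vector field are given, and only one monotone function may change, by an arbitrarily small amount. That the phase response of a one-dimensional motion is its inverse speed is familiar from integrate-and-fire and relaxation oscillators~\cite{bmh,pr,izh}. Obtaining generic universality from small perturbations near a degenerate point follows an idea of Bonatti and D\'iaz~\cite{bd}. The Fourier estimate behind Eq.~(\ref{eq:harm}) is of the type introduced by Robertson~\cite{rob}.

The conditions (\ref{eq:c0}) and (\ref{eq:c1}) are open, so each realization survives small changes of the sigmoid and of the parameters, including a small $d>0$. We give no lower bound on the size of this neighborhood. Our cycles have small amplitude, and periods much longer than the relaxation time of a population; we do not claim that they are physiologically typical. Theorem~1 does not say which functions the unmodified logistic sigmoid produces, and the Corollary does not control Lyapunov exponents or other infinite-time quantities. A full description of the realizable triples remains open.

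In summary, the multiplex Kuramoto model can be obtained from Wilson-Cowan networks with physiological signs, to any accuracy on bounded intervals of slow time. The same holds for any other pair of smooth coupling functions on two layers, but not for any triple on three. Homogeneity, stable local oscillations and weak coupling therefore fix neither the form of the phase model nor the way it depends on the delay. Predictions of that kind require quantitative information about the response function and the operating point.

\clearpage
\onecolumngrid
\begin{center}
\textbf{\large Supplemental Material}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Construction of the oscillator}

This section constructs cycles whose waveform and phase response are explicit in a singular limit. For the moment we allow two different response functions,
\begin{equation}\label{eq:model}
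\dot x=-x+\sigma_1(2x-y),\qquad \dot y=-y+\sigma_2(x),
\end{equation}
so that $Z_1=\sigma_1'Q_1$ and $Z_2=\sigma_2'Q_2$. They will later become two pieces of one sigmoid. For smooth functions $F,h$ and small $\kappa>0$ we set
\begin{equation}\label{eq:sigma}
\sigma_1^{-1}(z)=z+\kappa F(z),\qquad \sigma_2(x)=x-\kappa F(x)-\kappa^2h(x).
\end{equation}
Only a fixed compact range of arguments will be needed, and on it both functions are increasing.

Put $z=\sigma_1(2x-y)$, $v=(z-x)/\kappa$ and $s=\kappa t$. Differentiating $z+\kappa F(z)=2x-y$ gives
\[
[1+\kappa F'(z)]\,\dot z=z-x-\kappa[F(z)-F(x)]+\kappa^2h(x).
\]
Equation~(\ref{eq:model}) is therefore equivalent to
\begin{equation}\label{eq:xv}
\frac{dx}{ds}=v,\qquad\frac{dv}{ds}=\Phi(x,v)\equiv E\,[h(x)-Dv],
\end{equation}
where
\[
E=\frac1{1+\kappa F'(x+\kappa v)},\qquad D=F'(x+\kappa v)+\int_0^1F'(x+\kappa vu)\,du .
\]

Let $F_0(x)=x/2-x^2/4$ and $J=[-1/4,-1/8]$. We call a smooth $F$ \emph{allowed} if $F(0)=0$, $F'=F_0'$ outside $J$, and $1/2\le F'\le1$ on $J$. We write $q=\kappa F'$. Fix once and for all a smooth $h_0$ that is nondecreasing on $[0,1]$ and satisfies
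\[
h_0=0\ \text{on }(-\infty,0],\qquad 0<h_0\le\tfrac1{10}\ \text{on }(0,3),\qquad h_0<0\ \text{on }(3,\infty),\qquad h_0\le-200\ \text{on }[4,5].
\]
Fix also $x_1\in(0,1/4]$ with $h_0'\le1/100$ on $[0,x_1]$.

\medskip\noindent\textbf{Lemma 1.} {\em There are $\kappa_0>0$ and $L_0>3$ such that the following holds for every $\kappa\in(0,\kappa_0]$, every allowed $F$, and every smooth $V>0$ on $[-L_0,0]$. Let $h_1\ge0$ be smooth, compactly supported in $(-\infty,1)$, positive on $[-L_0,x_1]$, and equal to $2F'V$ on $[-L_0,0]$. Put $h=h_0+\alpha h_1$.

For small $\alpha>0$, Eq.~(\ref{eq:model}) has an exponentially stable cycle on which $x,z\in[2-L_0,6]$. Along a sequence $\alpha\to0$, with a suitable origin of $\theta$ and after multiplying $(Z_1,Z_2)$ by a common positive factor,
\begin{equation}\label{eq:limit}
x\to X,\qquad y\to X-\kappa F(X),\qquad Z_1\to\frac1{q(X)X'},\qquad Z_2\to-\frac{1-q(X)}{q(X)X'} .
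\end{equation}
Here $X\colon[0,2\pi]\to[-L,0]$ is the increasing bijection with $X'\propto V(X)$, for some $L\in[1/4,L_0]$. All four sequences are uniformly bounded. They converge locally uniformly on $(0,2\pi)$, and so do $dx/d\theta$ and $dy/d\theta$.}\medskip

\noindent\emph{Proof.} We follow an orbit through three stages and then solve the adjoint equation. The constants in $O(\cdot)$ may depend on $\kappa$, $F$ and $h_1$, but not on $\alpha$.

\emph{Excursion.} First let $\kappa=\alpha=0$, so that $dv/ds=h_0(x)+(x-1)v$ for $x\ge0$. Start in the rectangle $\mathcal R=[x_1,5/4]\times[0,1]$. The orbit moves to the right and cannot turn while $x<3$. Since $dv/dx\ge x-1$, it reaches $x=3$ with
\[
v\ge\int_{5/4}^3(x-1)\,dx>1.9 .
\]
Moreover $dv/dx\le2.1$ wherever $v\ge1$ and $x\le3$, so $v<8$ at $x=3$, and $v<16$ up to $x=5$. On $[4,5]$ we would have $d(v^2/2)/dx\le-200+64$. Hence the orbit turns at some $x\in(3,5)$.

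The energy $v^2/2-\int h_0\,dx$ is nondecreasing for $x>1$, so the orbit returns to $x=3$ with $v<-1.9$. On the way to $x=0$, and as long as $|v|\ge1$, the speed drops by at most $\int_0^3h_0\,dx+\int_0^1(1-x)\,dx\le0.8$. The orbit therefore crosses $x=0$ with $v<-1.1$.

By compactness and continuous dependence there is a constant $v_1>1$ with the following property for small $\kappa$ and $\alpha$. Every orbit from $\mathcal R$ turns once, in $3<x<5$, and reaches $x=0$ in bounded time with $v\le-1$, while $|v|\le v_1$ throughout. We require $\kappa v_1<1/8$. Then only $F_0$ enters this stage, so that $v_1$ and the bound on $\kappa$ do not depend on $F$ or $V$.

Set $L_0=2v_1+3$. After decreasing $\kappa_0$, and for small $\alpha$, we have on $[-L_0,x_1]\times[-v_1,v_1]$
\begin{equation}\label{eq:bounds}
\tfrac12\le E\le1,\qquad \tfrac12\le D\le L_0+2,\qquad 0<h\le\tfrac1{100},\qquad|h'|\le\tfrac1{50}.
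\end{equation}

\emph{Landing.} For $x\le0$ and $v\le0$ we have $D\ge1$, hence $dv/ds\ge(\alpha h_1+|v|)/2$. So $v$ reaches zero after a time $O(\log(1/\alpha))$, at a point $x=-L_\alpha$ with $L_\alpha\le2v_1$. For $-1/4\le x\le0$ and $v\le-1/4$ we have $D\le2$ and $|dv/dx|\le2.04$, which gives $L_\alpha\ge1/4$.

\emph{Creep.} The ratio $\xi=v/h(x)$ starts at zero and obeys
\begin{equation}\label{eq:xi}
\frac{d\xi}{ds}=E(1-D\xi)-\xi^2h'(x).
\end{equation}
Let $\xi_-=1/(2L_0+4)$. By Eq.~(\ref{eq:bounds}), the right side exceeds $1/5$ for $0\le\xi\le\xi_-$ and is negative at $\xi=4$. Thus $\xi$ enters $[\xi_-,4]$ after a bounded time, say at $s_0$. It stays there until, at a time $s_1$, the orbit meets the segment
\[
\Sigma=\{x=x_1,\ \xi_-\le\xi\le4\}\subset\mathcal R .
\]
The return map sends $\Sigma$ continuously into itself, so there is a periodic orbit through $\Sigma$.

On any such orbit, $v$ is of exact order $\alpha$ from time $s_0$ until $x=0$. The passage from $0$ to $x_1$ takes at most $\int_0^{x_1}dx/(\xi_-h)=o(1/\alpha)$, by dominated convergence. So $s_1-s_0$ is of order $1/\alpha$, and creeping in $x<0$ fills a fraction $1-o(1)$ of the period.

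The divergence of Eq.~(\ref{eq:xv}) is $\Phi_v=-ED+E_v(h-Dv)-ED_vv$. During the creep the last two terms are $O(\alpha)$ for $x\le0$. For $0\le x\le x_1$, where $F=F_0$, they are at most an absolute constant times $\kappa$. Decreasing $\kappa_0$ once more, we get
\begin{equation}\label{eq:div}
\Phi_v\le-1/5\qquad\text{on }[s_0,s_1].
\end{equation}
The rest of the period lasts $O(\log(1/\alpha))$, so $\oint\Phi_v\,ds<0$. Every periodic orbit through $\Sigma$ is therefore exponentially stable.

For $x\le0$, Eq.~(\ref{eq:xi}) shows that $\tilde\xi=\xi-1/(2F'(x))$ obeys $d\tilde\xi/ds=-2F'E\tilde\xi+O(\alpha)$, with $2F'E\ge1/2$. Choose a sequence along which $L_\alpha\to L$. During the creep we then have, locally uniformly in $x\in(-L,0)$,
\begin{equation}\label{eq:slow}
\frac v\alpha\to V(x),\qquad\frac\Phi v=E\Big(\frac1\xi-D\Big)\to0,\qquad\Phi_v\to-\frac{2q}{\kappa(1+q)} .
\end{equation}
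Put $\theta=0$ at the end of the landing. Since $y=x-\kappa v-\kappa F(x+\kappa v)$, the claims about $x$, $y$ and their derivatives follow.

\emph{Phase response.} Let $(P,R)$ be the periodic adjoint solution in the coordinates $(x,v)$,
\[
\frac{dP}{ds}=-\Phi_xR,\qquad\frac{dR}{ds}=-P-\Phi_vR,\qquad Pv+R\Phi=1 .
\]
Eliminating $P$ gives $d(R/v)/ds=-v^{-2}-\Phi_vR/v$. On $[s_0,s_1]$ we thus have
\begin{equation}\label{eq:adj}
\frac{R(s)}{v(s)}=\frac{R(s_1)}{v(s_1)}\,e^{\int_s^{s_1}\Phi_v}+\int_s^{s_1}\frac{e^{\int_s^{u}\Phi_v}}{v(u)^2}\,du,\qquad P=\frac1v-R\,\frac\Phi v .
\end{equation}
On this interval $\alpha/v$ and $\Phi/v$ are bounded. So is $v(s)/v(u)$ for $s\le u$, because $h_0$ is nondecreasing and $h_1$ and $\xi$ lie between positive constants. With Eq.~(\ref{eq:div}) we obtain
\begin{equation}\label{eq:adjbound}
|P(s)|+|R(s)|=O\big(\alpha^{-1}+|R(s_1)|\,e^{-(s_1-s)/5}\big).
\end{equation}

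We continue backwards in time from $s_0$. During the landing, $|\Phi_x|\le\gamma$ and $\Phi_v\le-1/2+\gamma$, where $\gamma=O(|v|+\alpha)$ and hence $\int\gamma\,ds=O(1)$. In backward time $\max(2|P|,|R|)$ therefore grows at a relative rate of at most $2\gamma$, and so by a bounded factor. The remaining parts of the period have bounded duration. Periodicity now gives
\[
|R(s_1)|=O\big(\alpha^{-1}+|R(s_1)|e^{-(s_1-s_0)/5}\big).
\]
It follows that $R(s_1)=O(1/\alpha)$, and then that $|P|+|R|=O(1/\alpha)$ on the whole cycle.

Equations~(\ref{eq:div})--(\ref{eq:adj}) and dominated convergence yield, locally uniformly in $x\in(-L,0)$,
\[
\alpha R\to\frac{\kappa(1+q)}{2qV},\qquad\alpha P\to\frac1V .
\]
Since $\sigma_1'=E$, the adjoint solution in the coordinates $(x,y)$ is a positive multiple of $\big(P+(2E-1)R/\kappa,\,-ER/\kappa\big)$. Multiplying by $\alpha$ and using $E\to1/(1+q)$ and $\sigma_2'\to1-q$, we find
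\[
Z_1\to\frac1{2qV},\qquad Z_2\to-\frac{1-q}{2qV}.
\]
This is Eq.~(\ref{eq:limit}), because $X'\propto V(X)$.\eop

\section{Design of the coupling functions}

We now choose $F$ and $V$. Write $(Z\star x)(\chi)=\avg{Z(\theta)x(\theta+\chi)}$. The next lemma allows us to take successive limits.

\medskip\noindent\textbf{Lemma 2.} {\em Let $\mathcal P$ be a finite subset of the circle, and let $Z^{(n)},x^{(n)},Z,x$ be smooth outside $\mathcal P$. Suppose that the $Z^{(n)}$, the $x^{(n)}$ and the total variations of the $x^{(n)}$ are uniformly bounded. Suppose also that $Z^{(n)}\to Z$, $x^{(n)}\to x$ and $(x^{(n)})'\to x'$ locally uniformly outside $\mathcal P$. Then $Z^{(n)}\star x^{(n)}\to Z\star x$ uniformly, and the derivatives converge locally uniformly outside the difference set $\mathcal P-\mathcal P$.}\medskip

\noindent\emph{Proof.} Both factors converge in $L^2$, which gives the first claim. Let $\chi$ range over a compact set disjoint from $\mathcal P-\mathcal P$. Choose a smooth cutoff $\vartheta$, equal to $1$ near $\mathcal P$, such that $\theta-\chi$ stays away from $\mathcal P$ for $\theta\in\operatorname{supp}\vartheta$. Then
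\[
2\pi(Z^{(n)}\star x^{(n)})'(\chi)=\int Z^{(n)}(\theta-\chi)\,[(1-\vartheta)x^{(n)}]'\,d\theta+\int Z^{(n)}(\theta-\chi)\,d(\vartheta x^{(n)}) .
\]
In the first integral one factor converges in $L^1$ and the other uniformly. In the second, replacing $Z^{(n)}$ by $Z$ costs $o(1)$, by the bound on the variation. We then integrate by parts and use $x^{(n)}\to x$ in $L^1$.\eop\medskip

On a cycle, $x$ and $y$ have one maximum and one minimum (Lemma~4 below), so their variations in Lemma~1 are bounded. Lemma~2 with $\mathcal P=\{0\}$ thus allows us to compute with the limits in Eq.~(\ref{eq:limit}).

\medskip\noindent\textbf{Lemma 3.} {\em Fix $\kappa\in(0,\kappa_0]$. Every admissible triple is realized with every accuracy by a cycle from Lemma~1 with $\avg{Z_1}>0$ and $\|h-h_0\|_{C^2}\le1$. For the triples $(f,-f,-f)$ one can take $F=F_0$.}\medskip

\noindent\emph{Proof.} The conditions on $\avg{Z_1}$ and $h$ hold far enough along the sequence in Lemma~1. We first show that, for all smooth periodic $p,\tilde p$ and all real $\mu,\nu$, the triple
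\begin{equation}\label{eq:family}
\big(p'+\mu p,\ -p'-\nu p,\ -\tilde p'-\mu\tilde p\big)
\end{equation}
is realized with every accuracy.

\emph{Target responses.} Let $x_*=-1/5\in J$ and $q_*=\kappa F_0'(x_*)=3\kappa/5$. Put
\[
Z_1^*(\theta)=1+\zeta p(-\theta),\qquad Z_2^*(\theta)=-(1-q_*)\,[1+\zeta\tilde p(-\theta)],\qquad\bar q=1+Z_2^*/Z_1^* .
\]
Fix $\zeta>0$ so small that $Z_1^*>0$ and $\kappa/2<\bar q<\kappa$. For a width $w>0$ define $q_+$ by
\[
(1-q_+)(1+\mu w)=(1-q_*)(1+\nu w).
\]
We take $w$ so small that $\kappa/2<q_+<\kappa$ and $0<1+\mu w<2$.

\emph{Speed and slope.} Fix a height $0<\Delta\le1/100$. For $0<\eta\ll w$ let $\psi_\eta\ge0$ be a smooth bump of integral $1$, supported in $[-\eta,\eta]$. Define $X_\eta$ on $[0,2\pi]$ by $X_\eta(\pi)=x_*$ and
\begin{equation}\label{eq:design}
X_\eta'(\theta)=\frac\eta{\bar q(\theta)Z_1^*(\theta)}+\Delta\,\psi_\eta(\theta-w)+\Delta(1+\mu w)\,\psi_\eta(\theta-2\pi+w)+\Psi_\eta(\theta).
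\end{equation}
Here $\Psi_\eta\ge0$ is smooth, is supported in $(0,\eta)\cup(2\pi-\eta,2\pi)$, and is chosen so that $X_\eta(0)=-L_0$ and $X_\eta(2\pi)=0$. For small $\eta$, the image of $[\eta,2\pi-\eta]$ lies in the interior of $J$.

On this image we prescribe $q$. Let $q(X_\eta(\theta))$ equal $q_*$ within $\eta$ of $\theta=w$, equal $q_+$ within $\eta$ of $\theta=2\pi-w$, and equal $\bar q(\theta)$ at distance at least $2\eta$ from both points. Interpolating smoothly with values in $[\kappa/2,\kappa]$ on the rest of $J$ defines an allowed $F$. Finally set $V=X_\eta'\circ X_\eta^{-1}$.

\emph{The limit $\eta\to0$.} Whatever the value of $L$ in Lemma~1, we have $-L=X_\eta(\theta_\eta)$ for some $\theta_\eta\in[0,\eta]$. Hence $X(\theta)=X_\eta\big(\theta_\eta+(1-\theta_\eta/2\pi)\theta\big)$. Multiply the responses in Eq.~(\ref{eq:limit}) by $\eta$; by Eq.~(\ref{eq:design}) they are then uniformly bounded. Let $\Pi_\mu$ be the step function equal to $-1$ on $(0,w)$, to $0$ on $(w,2\pi-w)$, and to $1+\mu w$ on $(2\pi-w,2\pi)$. Since $dy=(1-q)\,dx$ for the limits in Eq.~(\ref{eq:limit}), we obtain
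\begin{equation}\label{eq:pulses}
x-x(\pi)\to\Delta\,\Pi_\mu,\qquad y-y(\pi)\to\Delta(1-q_*)\,\Pi_\nu,\qquad Z_1\to Z_1^*,\qquad Z_2\to Z_2^*
\end{equation}
in the sense of Lemma~2, with $\mathcal P=\{0,\pm w\}$. Constants added to $x$ or $y$ change the coupling functions only by constants, and $\mathcal P-\mathcal P\subset[-2w,2w]$.

\emph{The limit $w\to0$.} Taylor expansion gives, with an error $O(w)$ in $C^1$,
\[
\frac{2\pi}{w^2}\avg{p(\chi-\theta)\Pi_\mu(\theta)}=\frac1{w^2}\int_0^w\big[(1+\mu w)p(\chi+\theta)-p(\chi-\theta)\big]d\theta=p'(\chi)+\mu p(\chi)+O(w).
\]
Inserting Eq.~(\ref{eq:pulses}) into Eq.~(\ref{eq:H}) therefore gives the triple (\ref{eq:family}), up to positive factors, constants and this error. To reach a given accuracy, choose first $w$, then $\eta$, then $\alpha$.

\emph{Admissible triples.} The set of triples realized with every accuracy is closed in $C^1$, and invariant under positive rescaling of each entry. For $\mu\ne0$ the operator $d/d\chi+\mu$ is invertible on smooth periodic functions, so the third entry of (\ref{eq:family}) is arbitrary. Taking $p=f/\mu$ and $\nu=\mp\mu$, and letting $\mu\to\infty$, gives $(f,\pm f,g)$. If $p$ is a first harmonic, the complex amplitudes of the second and first entries have ratio $-(\nu+i)/(\mu+i)$. The arguments of these ratios are dense in the circle, and the phase of $p$ is free. This gives the second form in Eq.~(\ref{eq:adm}).

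\emph{The case $F=F_0$.} Take $\tilde p=p$ and $\nu=\mu$, so that $\bar q=q_+=q_*$. Define $X_\eta$ and $V$ as before, but keep $q=\kappa F_0'$. As $\eta\to0$ the limits are now
\[
x=x_*+\Delta\Pi_\mu,\qquad y=x-\kappa F_0(x),\qquad Z_1=Z_1^*\,q_*/q(x),\qquad Z_2=-(1-q(x))Z_1 .
\]
Divide $x-x(\pi)$ and $y-y(\pi)$ by $\Delta$ and let $\Delta\to0$. We recover the functions in Eq.~(\ref{eq:pulses}), up to the factor $\Delta$, again in the sense of Lemma~2. Letting $w\to0$, and then $\mu\to\infty$ with $p=f/\mu$, gives $(f,-f,-f)$.\eop

\section{Choice of the sigmoid}

Here we prove Theorem~1 by inserting rescaled copies of $\sigma_1$ and $\sigma_2$ into a single function. Let $M=L_0+8$. For small $\kappa$, the arguments $2x-y$ and $x$ lie in $(-M,M)$ on the cycles of Lemma~3, and
\begin{equation}\label{eq:close}
\|\sigma_j-\mathrm{id}\|_{C^1[-2M,2M]}=O(\kappa),\qquad j=1,2 .
\end{equation}
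The constant here does not depend on the triple or on the accuracy, since it involves only bounds on $F,F',h,h'$.

\emph{Part (a).} Choose $u_1<u_2$ and put $g_j=S_0'(u_j)$. Let $\vartheta$ be a smooth cutoff, equal to $1$ on $[-M,M]$ and supported in $(-2M,2M)$. For small $\ell>0$ define
\[
S(u)=S_0(u)+\sum_{j=1,2}\vartheta\Big(\frac{u-u_j}\ell\Big)\Big[S_0(u_j)+\ell g_j\,\sigma_j\Big(\frac{u-u_j}\ell\Big)-S_0(u)\Big].
\]
By Eq.~(\ref{eq:close}) and the continuity of $S_0'$, we have $\|S-S_0\|_{C^1}=O(\kappa)+o(1)$ as $\ell\to0$. For small $\kappa$ and $\ell$, the function $S$ is thus a sigmoid with the required closeness. Take
\[
a=\frac2{g_1},\quad b=\frac1{g_2},\quad c=\frac1{g_1},\quad d=0,\quad\rho^{(x)}=u_1-aS_0(u_1)+bS_0(u_2),\quad\rho^{(y)}=u_2-cS_0(u_1).
\]
Near the cycle, the map $(x,y)\mapsto(S_0(u_1)+\ell g_1x,\ S_0(u_2)+\ell g_2y)$ conjugates Eq.~(\ref{eq:model}) to Eq.~(\ref{eq:wc}) at $\varepsilon=0$. It divides $Z_1$ and $Z_2$ by $\ell$, and changes each coupling function by a positive factor and a constant. Lemma~3 completes the proof.

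\emph{Part (b).} Use $F=F_0$. Then $(\sigma_1^{-1})''=-\kappa/2$ and $\sigma_2''=\kappa/2-\kappa^2h''$, so $\sigma_1''>0$ and $\sigma_2''>0$ on $[-2M,2M]$ for small $\kappa$. Place $u_1,u_2$ to the left of the inflection point of $S_0$, and fix a small $r>0$. Define $S$ as in (a) for $|u-u_j|\le\ell M$, and let $S=S_0$ outside the intervals $|u-u_j|<r$.

The secant slope of $S_0$ over $[u_j,u_j+r]$ lies strictly between $g_j$ and $S_0'(u_j+r)$. For small $\kappa$ and $\ell$, the secant slope of $S$ across the gap $[u_j+\ell M,u_j+r]$ therefore lies strictly between the slopes at its ends, by Eq.~(\ref{eq:close}). So the gap can be filled smoothly with $S''>0$, and likewise on the left. On $[u_j-r,u_j+r]$ both $S'$ and $S_0'$ increase between the same end values. Hence $\|S-S_0\|_{C^1}\to0$ as $r\to0$.

\emph{Part (c).} Let $z_0=2-L_0$. Keep $\sigma_1$ where its value lies in $[z_0,6]$. Continue it smoothly to $\mathbb R$ with positive slope, no larger than the old slope on $[-2M,2M]$, and with range inside $(z_0-\kappa,7)$. Keep $\sigma_2$ on $[-L_0,7]$, and continue it to a bounded smooth function with positive slope. The three stages of Lemma~1 are unaffected. On $v=0$, the derivative $dv/ds$ has the sign of $2x-\sigma_1^{-1}(x)-\sigma_2(x)$. This quantity was $\kappa^2h(x)$, and the modification can only increase it for $x<z_0$ and decrease it for $x>6$. It is thus positive for $x<3$ and negative for $x>3$.

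Consider any periodic orbit. On it $x$ lies in the range of $\sigma_1$, and its leftmost point is $(x_{\min},0)$ with $x_{\min}<3$.

Suppose $x_{\min}>5/4$. Then the orbit lies inside the cycle of Lemma~1, where $|v|\le v_1$. On the region it encloses, $1<z<6$ and hence $F'(z)<0$. The divergence $2\sigma_1'-2$ of Eq.~(\ref{eq:model}) is positive there, contrary to Bendixson's criterion.

So $x_{\min}\le5/4$. If $x_{\min}\ge x_1$, the leftmost point lies in $\mathcal R$. Otherwise the orbit moves right to $x=x_1$ with $0\le v\le1$. Indeed $v<1$ whenever $z\le z_0$, while for $z\ge z_0$ Eq.~(\ref{eq:bounds}) gives $dv/ds<0$ at $v=1$. In both cases the orbit meets $\mathcal R$, and therefore $\Sigma$. Every fixed point of the return map of $\Sigma$ has derivative less than $1$. A smooth map of an interval with this property has at most one fixed point, so the periodic orbit is unique.

Finally, for small $\ell$ let $S(u)=1/3+\ell\sigma_1(u/\ell)$ for $|u|\le3$, and $S(u)=2/3+\ell\sigma_2((u-7)/\ell)$ for $|u-7|\le3$. Complete $S$ to a smooth sigmoid, and take $(a,b,c,d,\rho^{(x)},\rho^{(y)})=(2,1,1,0,0,20/3)$. All periodic orbits of an uncoupled region lie in the unit square. There Eq.~(\ref{eq:wc}) is the image of Eq.~(\ref{eq:model}) under $(x,y)\mapsto(1/3+\ell x,\,2/3+\ell y)$.

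\emph{Part (d).} The sigmoids form a $G_\delta$ subset of the Banach space of $C^1$ functions with finite norm, and hence a Baire space. An exponentially stable cycle persists under $C^1$-small changes of the vector field, and its period, waveform and adjoint solution vary continuously. Since $(Z\star x)'=Z\star x'$, the coupling functions vary continuously in $C^1$. In particular, $d=0$ in (a) can be replaced by a small $d>0$.

For a fixed admissible triple and accuracy, the sigmoids that realize it for some $a,b,c,d>0$ and some $\rho^{(x)},\rho^{(y)}$ therefore form an open set. By (a) this set is dense. Intersect these sets over a countable $C^1$-dense family of admissible triples and over the accuracies $1/n$.\eop

\section{Approximation of the network dynamics}

We now prove the Corollary. Take an oscillator with smooth $S$ and $\avg{Z_1}>0$ that realizes the triple with accuracy $\beta'$. Use the gains $\lambda_k$ and the constants $e_k$ of Eq.~(\ref{eq:c0}), and set
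\[
I_i=\frac1{\avg{Z_1}}\Big[\omega_i-\sum_{j\ne i}\big(e_{EE}A_{ij}+e_{EI}B_{ij}+e_{IE}C_{ij}\big)\Big].
\]
The rest is the standard reduction~\cite{hi}. The inputs $U_i,W_i$ are bounded, so every region stays within $O(\varepsilon)$ of the cycle. The asymptotic phase is smooth near the cycle and has gradient $(Q_1,Q_2)$ on it. The phase $\theta_i$ of region $i$ thus obeys
\[
\dot\theta_i=2\pi/T+\varepsilon\,[Z_1(\theta_i)U_i+Z_2(\theta_i)W_i]+O(\varepsilon^2).
\]
The deviations $\phi_i=\theta_i-2\pi t/T$ change at rate $O(\varepsilon)$. Hence $x_j(t-\tau)=x(\theta_j(t)-\delta)+O(\varepsilon)$, and similarly for $y_j$. We obtain $\dot\phi=\varepsilon G(t,\phi)+O(\varepsilon^2)$, with $G$ smooth and $T$-periodic in $t$.

By first-order averaging~\cite{svm}, solutions of such an equation stay within $O(\varepsilon)$ of those of the time-averaged equation for $\varepsilon t\le t_0$, uniformly in the initial phases. By Eq.~(\ref{eq:H}) and the choice of $I_i$, the $i$th component of the averaged field differs from the right side of Eq.~(\ref{eq:phase}) by at most $\beta'\sum_j(A_{ij}+B_{ij}+C_{ij})$. Gronwall's inequality, with the Lipschitz constant of the target equation, bounds the resulting error by a multiple of $\beta'$ that does not depend on the oscillator. Choose first $\beta'$ and then $\varepsilon$.\eop

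\section{Constraints on the coupling functions}

This section proves Theorem~2. The first lemma is the planar case of a known property of cyclic feedback systems~\cite{mps}. It uses only the signs of the off-diagonal entries of the Jacobian, and so applies to Eq.~(\ref{eq:model}) as well.

\medskip\noindent\textbf{Lemma 4.} {\em Each of $\dot x,\dot y,Q_1,Q_2$ has exactly two zeros per period, and they are simple.}\medskip

\noindent\emph{Proof.} The vectors $(\dot x,\dot y)$ and $(Q_1,Q_2)$ never vanish. They solve linear systems whose matrices are the Jacobian and minus its transpose. Both matrices have a negative upper right and a positive lower left entry, so both vectors cross the coordinate axes transversally and counterclockwise. The tangent of a simple closed curve makes exactly one turn. So does $(Q_1,Q_2)$, because its scalar product with the tangent is positive.\eop

\medskip\noindent\textbf{Lemma 5} (cf.~\cite{rob})\textbf{.} {\em If a continuous periodic function $p$ has exactly two zeros per period and changes sign at both, then $|\hat p(n)|\le n^2|\hat p(1)|+(n^2-1)|\hat p(0)|$ for $n\ge2$.}\medskip

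\noindent\emph{Proof.} After a shift of $\theta$, we have $g=2(\cos\theta-\cos\theta_0)\,p\ge0$ for some $\theta_0\in(0,\pi)$. Then
\[
\hat g(j)=\hat p(j+1)-2\cos\theta_0\,\hat p(j)+\hat p(j-1),\qquad|\hat g(j)|\le\hat g(0)\le2|\hat p(1)|+2|\hat p(0)| .
\]
With $r_j=\sin j\theta_0/\sin\theta_0$, the recursion is solved by
\[
\hat p(n)=r_n\hat p(1)-r_{n-1}\hat p(0)+\sum_{j=1}^{n-1}r_{n-j}\,\hat g(j).
\]
The claim follows from $|r_j|\le j$.\eop\medskip

\emph{Part (a).} Lemma~5 applies to $Z_1$ and $Z_2$, because $S'>0$. Applied to $dx/d\theta$ and $dy/d\theta$, which have mean zero, it gives
\begin{equation}\label{eq:unimodal}
|\hat x(n)|\le n|\hat x(1)|,\qquad|\hat y(n)|\le n|\hat y(1)| .
\end{equation}
Also $|\hat x(n)|\le\hat x(0)$ and $|\hat y(n)|\le\hat y(0)$, since $x,y>0$ on a periodic orbit. Now $\hat H_{EE}(n)=\overline{\hat Z_1(n)}\,\hat x(n)$, so
\[
|\hat H_{EE}(n)|\le n^2|\hat Z_1(1)|\cdot n|\hat x(1)|+(n^2-1)|\hat Z_1(0)|\,\hat x(0).
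\]
This is Eq.~(\ref{eq:harm}). The other two functions are treated in the same way.

\emph{Part (b).} The variational equation and its adjoint give $d(Q_1\dot x)/dt=-bZ_1\dot y-cZ_2\dot x$. Averaging over a period yields $-b\avg{Z_1\dot y}=c\avg{Z_2\dot x}$, which is the claim.

\emph{Part (c).} Suppose that a sequence of oscillators satisfies Eq.~(\ref{eq:c0}) for $k=EE$ and $k=EI$ with $\beta\to0$. We show that $x$ becomes sinusoidal, and that $y$ must then lag behind it. For each $n\ge2$, Eq.~(\ref{eq:unimodal}) gives
\[
\left|\frac{\hat x(n)}{\hat x(1)}\right|=\left|\frac{\hat H_{EE}(n)}{\hat H_{EE}(1)}\right|\left|\frac{\hat H_{EI}(1)}{\hat H_{EI}(n)}\right|\left|\frac{\hat y(n)}{\hat y(1)}\right|\longrightarrow0 .
\]
Shift $\theta$ so that $\hat x(1)>0$, and let $\tilde x=(x-\hat x(0))/(2\hat x(1))$. Its Fourier coefficients are bounded by $|n|/2$, so $\tilde x\to\cos\theta$ as a distribution. Each $\tilde x$ is monotone on the two arcs between its maximum and its minimum. These two points must therefore converge to $0$ and $\pi$. Monotonicity then makes the convergence locally uniform away from $0$ and $\pi$. It also gives, whenever $\theta\to\theta^*$ along the sequence,
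\begin{equation}\label{eq:semi}
\limsup\tilde x(\theta)\le\cos\theta^*\ \ \text{if }\theta^*\not\equiv0,\qquad\liminf\tilde x(\theta)\ge\cos\theta^*\ \ \text{if }\theta^*\not\equiv\pi .
\end{equation}

For $\min y<Y<\max y$, the set $\{y>Y\}$ is an arc $(m-l,m+l)$ with $0<l<\pi$. At its two ends $y$ has the same value, while $\dot y$ is positive at the first and negative at the second. Since $c>0$ and $S$ is increasing, Eq.~(\ref{eq:wc}) forces
\begin{equation}\label{eq:order}
\tilde x(m-l)>\tilde x(m+l).
\end{equation}
We claim that $\sin m\ge-o(1)$, uniformly in $Y$. Otherwise, along a subsequence, $m\to m^*\in(-\pi,0)$ and $l\to l^*\in[0,\pi]$. There are three cases.

If $0<l^*<\pi$, then $\cos(m^*-l^*)-\cos(m^*+l^*)=2\sin m^*\sin l^*<0$. In particular $m^*-l^*\not\equiv0$ and $m^*+l^*\not\equiv\pi$, so Eq.~(\ref{eq:semi}) contradicts Eq.~(\ref{eq:order}). If $l^*=0$, the arc shrinks to $m^*$, near which $\tilde x$ is increasing. If $l^*=\pi$, the complementary arc, which runs from $m+l$ to $m-l+2\pi$, shrinks to $m^*+\pi$, near which $\tilde x$ is decreasing. These two cases contradict Eq.~(\ref{eq:order}) as well, and the claim follows.

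Decomposing $y$ into its level sets gives
\[
\hat y(1)=\frac1\pi\int_{\min y}^{\max y}e^{-im(Y)}\sin l(Y)\,dY .
\]
The arcs are nested and vary continuously, so their midpoints fill an interval contained in an open interval of length $\pi$. Hence $\hat y(1)$ is a positive multiple of $e^{-im(Y)}$ for some $Y$. The ratio $\hat H_{EI}(1)/\hat H_{EE}(1)=-\hat y(1)/\hat x(1)$, normalized to modulus one, therefore has imaginary part $\sin m(Y)\ge-o(1)$. By hypothesis this normalized ratio tends to $e^{-i\chi_0}$, whose imaginary part is negative. This contradiction proves (c).\eop

\end{document}
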